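# Ant Colony Optimization as an Approximation Scheme for Max-Cut and Related Problems of Bounded Threshold Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutjahr asked whether a metaheuristic such as ant colony optimization (ACO) can be shown to reach an expected relative fitness of $1-\epsilon$ on some NP-hard problem in polynomial expected time. We give a positive answer. The algorithm is Ant System on the chain construction graph, combined with the local pheromone update of Ant Colony System. It is run with one ant, small update rates, a large constant added to the fitness, and periodic restarts. The problems are the balanced pairwise functions over a fixed alphabet, which include Max-Cut, Max-$q$-Cut and Unique Games. If the normalized interaction matrix of an instance with $m$ variables has at most $r$ eigenvalues above $\epsilon$, then $m^{\exp(O(r^3/\epsilon^2))}$ function evaluations suffice in expectation to bring the expected fitness within $2\epsilon m$ of the optimum. For dense instances, the bound is $m^{\mathrm{poly}(1/\epsilon)}$. In particular, the algorithm is a polynomial-time randomized approximation scheme for dense Max-Cut. The proof shows by a topological argument that some trajectory of the associated deterministic process leads from almost uniform pheromone to an almost optimal state, and that the algorithm follows this trajectory with inverse polynomial probability.

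## 1 Introduction

Ant colony optimization (ACO), which goes back to the Ant System (AS) of Dorigo, Maniezzo and Colorni [11], is applied mainly to NP-hard problems. Its runtime theory deals mainly with easy ones, such as OneMax, linear functions and shortest paths (see [16, 20] and the references there). At the end of one of the first runtime analyses, Gutjahr [16] proposed a way to close this gap. One should prove, for some NP-hard problem, that an expected relative fitness of $1-\epsilon$ is reached in polynomial expected time. This asks for more than one lucky sample, since the pheromone itself has to represent good solutions.

The guarantees known for ACO on hard problems are of a different kind. For the traveling salesperson problem, there are approximation results on random instances [19] and a constant ratio for distances one and two [22]. As Doerr, Rajabi and Witt [9] observe, approximation schemes are rare in the whole theory of randomized search heuristics. Their main NP-hard examples are number partitioning (Witt [24], Corus et al. [8]) and multi-objective shortest paths (Horoba [17]), both of which are only weakly NP-hard. We know of no ACO algorithm that has been shown to be an approximation scheme for a strongly NP-hard problem.

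For problem-specific algorithms, much more is known. Max-Cut has approximation schemes on dense graphs [4], including a greedy one [21]. It also has them on the larger class of graphs of bounded *threshold rank*, whose normalized adjacency matrix has few eigenvalues beyond a given threshold. The algorithms for this class use semidefinite programming hierarchies [7, 14], or an enumeration of the leading eigenspace (an idea from [18, 2]) combined with semidefinite programming [1].

The present article shows that an ant algorithm achieves the same kind of guarantee in polynomial time, for dense instances and for instances of bounded threshold rank. Here the threshold and the error are measured relative to the maximum degree. The algorithm combines the fitness-proportional update of AS with the local update of Ant Colony System [10], and it is restarted periodically. Given its parameters, it sees the instance only through fitness values. In effect, its sampling noise carries out the enumeration of the leading eigenspace. Our polynomials have very high degree and do not compete with [1]. The proof also needs the local update and a large fitness offset, so it does not cover plain AS.

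The usual deterministic approximation of AS [15, 16] predicts no progress on these problems, because uniform pheromone is a stationary point. We therefore study the trajectories that leave this point. Atypical exits from an unstable equilibrium are known to have probabilities polynomial in the noise strength for diffusions in fixed dimension [5, 6]. The new steps here are that one of the exits leads to an almost optimal solution, that it passes the nonlinear region in logarithmic time, and that the exponent of its probability does not depend on the dimension. Three tools are standard: the log-partition potential of multiplicative weights [3], indefinite quadratic forms that increase along a flow (see, e.g., [23]), and lower bounds on probabilities by relative entropy [12].

Section 2 describes the algorithm and section 3 the problems. Section 4 states the runtime results. Section 5 presents the deterministic process and the three propositions on which the results rest. Section 6 concludes. The proofs are collected in the Appendix.

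## 2 Structure of the Investigated ACO Algorithm

Let $q\ge2$ be fixed and let $m\ge2$. A solution is a vector $X\in[q]^m$, where $[q]=\{1,\ldots,q\}$. The construction graph is the *chain* of [15, 16], with $m$ links and $q$ alternative arcs in each link. Choosing arc $(i,a)$ means $X_i=a$. This arc carries the pheromone value $\tau_{ia}$, and the ant chooses it with probability
$$p_{ia}=\tau_{ia}\Big/\sum_b\tau_{ib},$$
independently for the different links.

After a walk $X$, two updates are made. The *local update* [10] acts on the traversed arcs only:
$$\tau_{ia}:=(1-\xi)\,\tau_{ia}+\xi\,\tau_0\qquad\text{if }X_i=a. \tag{1}$$
The *global update* of AS then acts on all arcs:
$$\tau_{ia}:=(1-\rho)\,\tau_{ia}+\rho\,I(X_i=a)\,(f(X)+c). \tag{2}$$
Here $I$ is the indicator function, $f\ge0$ is the fitness, $\tau_0$ is the initial pheromone value, and $c$ is an additive constant, as in the test functions of [16]. We call the resulting algorithm AS/lu (Ant System with local update); see Fig. 1.

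```
Procedure AS/lu
repeat {                                              // one epoch
  choose ξ as in subsection 4.1; set τ_ia = τ_0 on all arcs;
  for iteration n = 1,...,n_max {
    let the ant construct X, and evaluate f(X);
    do local update (1); do global update (2);
  }
  let the ant walk once more; keep the best solution seen so far;
}
```

Fig. 1. Pseudocode of AS/lu.

The runtime is the number of function evaluations. Throughout, $C$ and the constants in $O(\cdot)$ depend on $q$ only, and $C$ may change from line to line.

## 3 Problem Class

Let $H$ be the space of vectors $v=(v_1,\ldots,v_m)$ whose blocks $v_i\in\mathbb R^q$ have coordinate sum zero. We write $|\cdot|$ for the Euclidean norm, and
$$|v|_\infty=\max_i|v_i|,\qquad |v|_1=\sum_i|v_i|.$$
Let $\bar p=(1/q,\ldots,1/q)$, and let $e_a$ be the $a$th unit vector of $\mathbb R^q$. A solution $X$ is encoded by the vector $s(X)\in H$ with blocks $e_{X_i}-\bar p$.

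**Definition 3.1.** A function $f:[q]^m\to[0,m]$ is a *balanced pairwise function* if
$$f(X)=\bar f+\tfrac12\langle s(X),A\,s(X)\rangle, \tag{3}$$
where $\bar f$ is a constant and $A$ is a symmetric operator on $H$ whose blocks satisfy $A_{ii}=0$ and $\sum_j\|A_{ij}\|\le1$ for all $i$. Here $\|\cdot\|$ is the spectral norm. The *$\epsilon$-threshold rank* of $f$ is the number of eigenvalues of $A$ larger than $\epsilon$. For $D\ge1$, the function is *$D$-dense* if $\|A_{ij}\|\le D/m$ for all $i,j$.

The bounds on $f$ and on the row sums fix the scale. The word "balanced" refers to the absence of a linear term in (3). The threshold rank places no restriction on the negative eigenvalues. For a $D$-dense function, the squares of the eigenvalues sum to at most $qD^2$, so its $\epsilon$-threshold rank is at most $qD^2/\epsilon^2$.

For two examples, let $G$ be a simple graph on $m$ vertices with degrees at most $\Delta$.

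- *Max-$q$-Cut.* Let $f(X)$ be the number of edges $ij$ with $X_i\ne X_j$, divided by $\Delta$. Since $I(X_i\ne X_j)=1-1/q-\langle s_i,s_j\rangle$, equation (3) holds with $A_{ij}=-\mathrm{Id}/\Delta$ on the edges. Max-Cut is the case $q=2$.
- *Unique Games.* Each edge $ij$ carries a constraint $X_j=\pi_{ij}(X_i)$, where $\pi_{ij}$ is a permutation. Let $f(X)$ be the number of satisfied constraints, divided by $\Delta$. Then (3) holds, and the blocks on the edges are permutation matrices divided by $\Delta$.

We describe the transition probabilities by the vector $x\in H$ with blocks $x_i=p_i-\bar p$. Note that $|x|_\infty\le1$. By independence of the links, the *expected fitness* of a walk is
$$F(x)=\bar f+\tfrac12\langle x,Ax\rangle .$$
Following [16], the *expected relative fitness* is $(F(x)-f_{min})/(f_{max}-f_{min})$.

## 4 Ant System with Local Update

### 4.1 Parameter Choice

The parameters are derived from three numbers: an accuracy $\epsilon\in(0,1/2]$, an integer bound $r\ge1$ on the threshold rank, and a noise level $\sigma$ such that $1/\sigma\ge2$ is an integer. Put
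$$g=\frac{\epsilon}{2(r+1)},\qquad T=\left\lceil\frac{9q}{g}\log\frac1\sigma\right\rceil .$$
At the start of each epoch, $\gamma$ is drawn uniformly from $\{\epsilon+(2j+1)g : j=0,\ldots,r\}$. We set
$$c=\sigma^{-2},\qquad\tau_0=c/q,\qquad\rho=\sigma^4,\qquad\xi=\gamma\sigma^6,\qquad n_{max}=T\sigma^{-6}. \tag{4}$$

### 4.2 Complexity Analysis

Call an epoch *successful* if its final pheromone vector has expected fitness at least $f_{max}-2\epsilon m$.

**Theorem 4.1.** There is a constant $C=C(q)$ with the following property. Let $f$ be a balanced pairwise function, and suppose that one of these conditions holds:

(a) The $\epsilon$-threshold rank of $f$ is at most $r$, and $1/\sigma\ge m^{\exp(Cr^3/\epsilon^2)}$.

(b) The function $f$ is $D$-dense, $r=\lceil qD^2/\epsilon^2\rceil$, and $1/\sigma\ge m^{C(D/\epsilon)^4}$.

Then each epoch of AS/lu with parameters (4) is successful with probability at least $\sigma^{C(r/\epsilon)^3}$. For the smallest admissible $1/\sigma$, the expected runtime until the end of the first successful epoch is
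$$m^{\exp(O(r^3/\epsilon^2))}\ \text{ in case (a)},\qquad m^{O((D/\epsilon)^{13})}\ \text{ in case (b)}.$$

By Markov's inequality, the last walk of a successful epoch has fitness at least $f_{max}-4\epsilon m$ with probability at least $1/2$. Hence the theorem also bounds the time until a good solution is seen.

**Corollary 4.1.** Let $G$ have degrees at most $\Delta$ and average degree $d>0$. With suitable parameters, AS/lu has the following guarantees.

(i) Suppose that the adjacency matrix of $G$ has at most $r$ eigenvalues below $-\epsilon\Delta$. Then on Max-$q$-Cut, an expected relative fitness of at least $1-8\epsilon\Delta/d$ is reached in expected time $m^{\exp(O(r^3/\epsilon^2))}$.

(ii) Suppose that $d\ge\alpha m$. Then on Max-$q$-Cut, an expected relative fitness of at least $1-\epsilon$ is reached in expected time $m^{O((\alpha\epsilon)^{-13})}$.

(iii) On a Unique Games instance on $G$ with $\epsilon$-threshold rank at most $r$, an expected fitness of at least $(1-4q\epsilon\Delta/d)f_{max}$ is reached in expected time $m^{\exp(O(r^3/\epsilon^2))}$.

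Unweighted Max-Cut remains NP-hard for $d\ge m/8$, as one sees by adding to an arbitrary graph a disjoint clique with the same number of vertices. Part (ii) therefore answers the question from [16].

For binary variables, the balance condition can be removed by doubling the chain. This is a version of the familiar homogenization by an auxiliary variable [13]. Let $f:\{\pm1\}^m\to[0,m]$ be given by
$$f(y)=\bar f+\sum_i\lambda_iy_i+\tfrac12\sum_{i,j}\lambda_{ij}y_iy_j,\qquad |\lambda_i|+\sum_j|\lambda_{ij}|\le\tfrac12,$$
where $(\lambda_{ij})$ is symmetric with zero diagonal. This covers Max-2-SAT, Max-DiCut and every other Boolean Max-2-CSP, once the number of satisfied constraints is divided by a bound on the number of constraints per variable. For $y,z\in\{\pm1\}^m$, let $\bar z$ be the mean of the entries of $z$, and put
$$\tilde f(y,z)=\frac{1+\bar z}{2}f(y)+\frac{1-\bar z}{2}f(-y).$$
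One evaluation of $\tilde f$ costs two evaluations of $f$.

**Corollary 4.2.** Suppose that $(2\lambda_{ij})$ has at most $r$ eigenvalues above $\epsilon$. Then AS/lu with suitable parameters, applied to $\tilde f$, reaches in expected time $m^{\exp(O(r^3/\epsilon^2))}$ a pheromone vector under which
$$E\max\{f(y),f(-y)\}\ge f_{max}-4\epsilon m.$$
If instead $|\lambda_{ij}|\le D/m$ for all $i,j$, where $D\ge1$, the same holds with expected time $m^{O((D/\epsilon)^{13})}$.

*Remark 1.* Repeated sampling alone does not explain these results. Changing one variable changes a balanced pairwise function by at most $\sqrt2$. By the bounded differences inequality, a uniform random solution exceeds $\bar f+\epsilon m$ with probability at most $e^{-\epsilon^2m}$.

*Remark 2.* The local update was introduced in [10] to diversify the walks. In our analysis, its effect is to replace $A$ by $A-\gamma\,\mathrm{Id}$. This stabilizes the many weakly unstable directions of the uniform state, at a cost of at most $\epsilon m$ in fitness. The random choice of $\gamma$ provides a spectral gap.

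## 5 The Associated Deterministic Process

### 5.1 The Process

The $r+1$ intervals $(\gamma-g,\gamma+g)$ that belong to the possible values of $\gamma$ are disjoint subsets of $(\epsilon,2\epsilon)$. If the $\epsilon$-threshold rank is at most $r$, one of them contains no eigenvalue of $A$. In this section we fix such a $\gamma$ and put
$$B=A-\gamma\,\mathrm{Id}.$$
Let $U$ be the span of the eigenvectors of $B$ with positive eigenvalue, let $k=\dim U\le r$, and let $P$ be the orthogonal projection onto $U$.

Let one iteration take $h=\sigma^6$ units of re-scaled time, so that an epoch lasts $T$ units. The proof of Proposition 5.3 shows that, up to a small error, the mean motion of $x$ is
$$\dot x=V(x),\qquad V_i(x)=\mathrm{Cov}(p_i)\,(Bx)_i,\qquad \mathrm{Cov}(p_i)=\mathrm{diag}(p_i)-p_ip_i^{\top}. \tag{5}$$
This replicator equation takes the place of the Associated Continuous Deterministic Process of [15]. We obtain solutions of it from the system
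$$\dot\theta=Bx,\qquad x=\nabla\Psi(\theta),\qquad\Psi(\theta)=\sum_i\log\Big(\frac1q\sum_ae^{\theta_{ia}}\Big) \tag{6}$$
on $H$. Indeed, $x=\nabla\Psi(\theta)$ says that $p_{ia}$ is proportional to $e^{\theta_{ia}}$, and the Hessian of $\Psi$ has the diagonal blocks $\mathrm{Cov}(p_i)$.

### 5.2 An Almost Optimal Trajectory

Fix an optimal solution $X^*$, and put
$$s^*=s(X^*),\qquad R=\frac{2\log q}{\epsilon},\qquad\eta=\frac{c_0\,g}{\sqrt m}.$$
The small constant $c_0=c_0(q)\le1/(4q)$ is fixed in the proof of Proposition 5.3.

For $Z\in H$ and $\Theta\ge0$, let $[Z]_\Theta$ arise from $Z$ by shortening each block to length $\max(|Z_i|-\Theta,0)$ while keeping its direction.

**Definition 5.1.** A solution of (6) on $[0,T]$ is *aimed* if $\theta(0)\in U$ and the vector $Z=B^{-1}\theta(T)-Rs^*$ satisfies
$$\langle[Z]_\Theta,B[Z]_\Theta\rangle\le2\Theta\,|[Z]_\Theta|_1\qquad\text{for all }\Theta\ge0. \tag{7}$$

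The case $\Theta=0$ of (7) will guarantee high fitness. The other cases are needed for sparse instances. There, an eigenvector may be concentrated on a few variables, whose probabilities saturate early and can slow the process down.

**Lemma 5.1.** An aimed solution exists.

**Proposition 5.1.** If $T\ge R$, every aimed solution satisfies $F(x(T))\ge f_{max}-\frac32\epsilon m$.

The next result says that an aimed solution stays close to the uniform state until a logarithmic time before its end, however large $T$ is.

**Proposition 5.2.** There is a constant $C_1=C_1(q)$ with the following property. Let
$$T_2=\lceil\exp(C_1r^3/\epsilon^2)\log m\rceil.$$
If $f$ is $D$-dense and $r=\lceil qD^2/\epsilon^2\rceil$, one may take $T_2=\lceil C_1(D/\epsilon)^4\log m\rceil$ instead. If $T_1=T-T_2\ge0$, every aimed solution satisfies
$$|x(t)|\le\eta\,e^{-g(T_1-t)/(8q)}\qquad(0\le t\le T_1).$$

### 5.3 From the Deterministic Process to AS/lu

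Let $x_n$ be the state of AS/lu after $n$ iterations of an epoch with the value of $\gamma$ fixed above.

**Proposition 5.3.** There is a constant $C_2=C_2(q)$ with the following property. Let $T=T_1+T_2$ with positive integers $T_1,T_2$, and let $\sigma\le(g/m)^4e^{-C_2T_2}$. Let $\bar x(t)$ be obtained from a solution of (6), with $|\bar x(0)|\le\sigma$ and $|\bar x(t)|\le\eta$ for $t\le T_1$. Then
$$\Pr\{|x_{n_{max}}-\bar x(T)|\le\eta\}\ge\sigma^{C_2/g^3}.$$

The exponent does not depend on $m$. The reason is that only the $k$ unstable directions have to be kept on course, and only until time $T_1$.

## 6 Conclusions

With the parameters (4) and restarts, Ant System with local update approximates balanced pairwise problems of bounded threshold rank in polynomial expected time. In particular, it is an approximation scheme for dense Max-Cut. The guarantee holds in the worst case and concerns the pheromone vector itself. The analysis also shows that the deterministic description of an ant algorithm is useful beyond the typical run: other trajectories leaving the initial state are followed often enough for restarts to find them.

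Several questions remain open. (1) We do not know whether the local update or the large offset $c$ can be dropped. (2) The exponents are large and have not been optimized. It would be good to know whether the exponent in Theorem 4.1(a) can be made polynomial in $r/\epsilon$. (3) For very irregular graphs, one would like bounds in terms of the degree-normalized spectrum. (4) The proof uses the quadratic form of the fitness, so constraints on three or more variables require a new idea. (5) Rank-based and best-so-far reinforcement are not covered.

## APPENDIX

The row sum condition gives $|Av|_\infty\le|v|_\infty$, so the eigenvalues of $A$ lie in $[-1,1]$. Since $0<\gamma\le1$, the eigenvalues of $B$ on $U$ lie in $[g,1]$, and
$$g|v|\le|Bv|\le2|v|,\qquad|Bv|_\infty\le2|v|_\infty,\qquad|\langle v,Bv'\rangle|\le2|v|_1|v'|_\infty. \tag{8}$$
We also use $k+1\le1/g$ and $1\le R\le C/g$.

**Proof of Lemma 5.1.** If $k=0$, then $B$ is negative definite and $\theta\equiv0$ is aimed. Let $k\ge1$. Define
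$$\omega(Z,\Theta)=\max\{\langle[Z]_\Theta,B[Z]_\Theta\rangle-2\Theta|[Z]_\Theta|_1,\ 0\},\qquad\Gamma(Z)=\int_0^\infty\omega(Z,\Theta)\,[Z]_\Theta\,d\Theta.$$
The integrand is continuous and vanishes for $\Theta\ge|Z|_\infty$, so $\Gamma$ is continuous. Call $\Theta$ *active* for $Z$ if $\omega(Z,\Theta)>0$, and call a vector $v$ *positive* if $\langle v,Bv\rangle>0$. A positive vector has $Pv\ne0$.

Let $\Theta\le\Theta'$ both be active. Since $|[Z]_\Theta-[Z]_{\Theta'}|_\infty\le\Theta'$, (8) gives
$$\langle[Z]_{\Theta'},B[Z]_\Theta\rangle\ge\langle[Z]_{\Theta'},B[Z]_{\Theta'}\rangle-2\Theta'|[Z]_{\Theta'}|_1>0. \tag{9}$$
If $Z$ violates (7), the active values form a set of positive measure, and (9) shows that $\Gamma(Z)$ is positive. If $Z$ itself is positive, then $\Theta=0$ is active. In that case (9) also gives $\langle Z,B\Gamma(Z)\rangle>0$, so all convex combinations of $Z$ and $\Gamma(Z)$ are positive.

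For $w\in U$, solve (6) with $\theta(0)=w$. The vector field is globally Lipschitz, so
$$Z(w)=B^{-1}\theta(T)-Rs^*=B^{-1}w+\int_0^Tx\,dt-Rs^*$$
is continuous in $w$. Moreover, $Z(w)-B^{-1}w$ is bounded.

Suppose that $Z(w)$ violates (7) for every $w$. Then $w\mapsto P\Gamma(Z(w))$ maps all of $U$ continuously into $U\setminus\{0\}$. Its restriction to any sphere about $0$ is therefore null-homotopic in $U\setminus\{0\}$.

On a sufficiently large sphere, all convex combinations of $Z(w)$ and $B^{-1}w$ are positive, because $\langle B^{-1}w,w\rangle\ge|w|^2$. On this sphere, the three straight-line homotopies
$$P\Gamma(Z(w))\ \to\ PZ(w)\ \to\ B^{-1}w\ \to\ w$$
avoid $0$. Thus the inclusion of the sphere into $U\setminus\{0\}$ is null-homotopic. This contradicts Brouwer's no-retraction theorem. □

**Proof of Proposition 5.1.** Put
$$\varphi(t)=\Psi(\theta(t)),\qquad Q(t)=\langle\theta(t),B^{-1}\theta(t)\rangle.$$
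The function $\Psi$ is convex, with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. Hence $0\le\Psi(\theta)\le\langle\theta,x\rangle$, and
$$\dot Q=2\langle\theta,x\rangle\ge2\varphi\ge0.$$
Also $Q(0)\ge0$, since $\theta(0)\in U$.

We have $\dot\varphi=\langle x,Bx\rangle$ and $\ddot\varphi=2\langle Bx,\nabla^2\Psi(\theta)Bx\rangle\ge0$. So $\varphi(t)\ge\varphi(T)-(T-t)\dot\varphi(T)$, and
$$Q(T)\ge2\int_{T-R}^T\varphi\,dt\ge2R\varphi(T)-R^2\dot\varphi(T).$$
Furthermore, $\langle\theta,s^*\rangle=\sum_i\theta_{i,X_i^*}\le\Psi(\theta)+m\log q$. Now (7) with $\Theta=0$ gives
$$0\ge Q(T)-2R\langle\theta(T),s^*\rangle+R^2\langle s^*,Bs^*\rangle\ge R^2\big(\langle s^*,Bs^*\rangle-\dot\varphi(T)\big)-2Rm\log q.$$
By the choice of $R$, and since $\gamma\le2\epsilon$ and $|s^*|^2\le m$, we obtain at time $T$
$$\langle x,Ax\rangle\ge\langle x,Bx\rangle\ge\langle s^*,Bs^*\rangle-\epsilon m\ge\langle s^*,As^*\rangle-3\epsilon m.$$
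This is the assertion. □

**Proof of Proposition 5.2.** Let $Q$ be the nondecreasing function from the preceding proof, and put
$$S=B^{-1}\theta,\qquad N=\sum_i\min(|\theta_i|,|\theta_i|^2).$$
Then $\dot S=x$ and $Q=\langle S,\theta\rangle$.

*Step 1: Basic inequalities.* Treating the blocks with $|\theta_i|>1$ and those with $|\theta_i|\le1$ separately, we get
$$\langle v,\theta\rangle\le|v|_\infty N+|v|\sqrt N\qquad(v\in H). \tag{10}$$
Since $\|\mathrm{Cov}(p_i)\|\le1$, we have $|x_i|\le\min(1,|\theta_i|)$. Hence $|x|\le|\theta|$ and $|x|^2\le N$.

If $|\theta_i|\le1$, all $p_{ia}$ are at least $e^{-2}/q$, so $\mathrm{Cov}(p_i)\ge e^{-2}/q$ on vectors with sum zero. Integration along the segment from $0$ to $\theta_i$ gives $\langle\theta_i,x_i\rangle\ge e^{-2}|\theta_i|^2/q$. By convexity, $\langle\theta_i,x_i\rangle/|\theta_i|$ is nondecreasing along rays. So $\langle\theta_i,x_i\rangle\ge e^{-2}|\theta_i|/q$ if $|\theta_i|>1$. Therefore
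$$N\le4q\dot Q. \tag{11}$$

By (8) and (10), $\frac{d}{dt}|\theta|^2=2\langle Bx,\theta\rangle\le8N\le32q\dot Q$. Also $|\theta(0)|^2\le Q(0)$. Together with the spectral gap, this yields
$$gQ\le|P\theta|^2\le|\theta|^2\le32qQ,\qquad|S|^2\le32qQ/g^2. \tag{12}$$
Finally, (7) with $\Theta=0$ gives $Q(T)\le2R\sqrt m\,|\theta(T)|+2R^2m$. With (12), it follows that
$$Q(T)\le CR^2m. \tag{13}$$

*Step 2: Reduction.* It suffices to show that $Q(T_1)\le\eta^2/(32q)$. Indeed, in that case $|\theta|\le\eta\le1$ on $[0,T_1]$. There $N=|\theta|^2\ge gQ$, so $\dot Q\ge gQ/(4q)$ by (11). Consequently,
$$|x(t)|^2\le32qQ(t)\le\eta^2e^{-g(T_1-t)/(4q)}.$$

Suppose from now on that $Q(T_1)>\eta^2/(32q)$. By (13),
$$\int_{T_1}^T\frac{\dot Q}{Q}\,dt\le\Lambda,\qquad\text{where }\Lambda=C\log(m/g). \tag{14}$$
We derive a contradiction, first in the dense case and then in general.

*Step 3: The dense case.* The eigenvalues of $A$ on $U$ exceed $\epsilon$. Hence each $w\in U$ equals $Aw'$ for some $w'$ with $|w'|\le|w|/\epsilon$, and
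$$|w|_\infty\le\frac Dm|w'|_1\le\frac{D|w|}{\epsilon\sqrt m}.$$
Apply (10) to $v=P\theta$ and use (12). This gives
$$\sqrt{gQ}\le|P\theta|\le\frac{DN}{\epsilon\sqrt m}+\sqrt N.$$
One of the two terms on the right is at least $\sqrt{gQ}/2$. With (11), we conclude that
$$1\le\frac{4q\dot Q}{N}\le4q\dot Q\left(\frac4{gQ}+\frac{2D}{\epsilon\sqrt{gQm}}\right).$$
Integration over $[T_1,T]$, using (13) and (14), yields
$$T_2\le C\left(\frac\Lambda g+\frac{DR}{\epsilon\sqrt g}\right).$$
Since $1/g\le CD^2/\epsilon^3$, the right side is at most $C(D/\epsilon)^4\log m$. This is a contradiction if $C_1$ is large.

*Step 4: The general case; choice of $k+1$ times.* We will construct $k+1$ independent vectors on whose span $B$ is positive definite. Put
$$J=\left\lceil\frac{8192\,q}{g^2}\right\rceil,\qquad K=2^J,\qquad M=300qK^2,\qquad b_j=M^j\left(R+\frac{24576\,q^2\Lambda}{g^2}\right).$$
If $C_1$ is large, then $2b_k\le T_2$. So the windows $[T-2b_j,T-b_j]$, $j=0,\ldots,k$, lie in $[T_1,T]$.

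Let $Q_j^+=Q(T-b_j)$. Over the $j$th window, the integral of $\dot Q/Q$ is at most $\Lambda$, and that of $\dot Q/\sqrt Q$ is at most $2\sqrt{Q_j^+}$. By Markov's inequality, the window contains a time $t_j$ at which both
$$\dot Q\le3\Lambda Q/b_j\qquad\text{and}\qquad\dot Q\le6\sqrt{QQ_j^+}\big/b_j.$$
Write $Q_j=Q(t_j)$ and
$$\ell_j=\frac{b_j}{192q}\sqrt{Q_j/Q_j^+}\le b_j.$$
At time $t_j$, we then have
$$|S|\sqrt N\le Q_j/8,\qquad\ell_jN\le Q_j/8,\qquad|S-Z|_\infty\le3b_j. \tag{15}$$
The first two inequalities follow from (11) and (12). The third follows from $S(t_j)-Z=Rs^*-\int_{t_j}^Tx\,dt$.

*Step 5: A positive vector for each time.* We claim that for each $j$ there is $v^{(j)}\in H$ with
$$\langle v^{(j)},Bv^{(j)}\rangle\ge\frac{Q_j}2,\qquad|v^{(j)}|_\infty\le6Kb_j,\qquad|v^{(j)}|_1\le\frac{6qK\sqrt{Q_jQ_j^+}}{b_j}. \tag{16}$$
In this step, $S$, $\theta$ and $N$ are evaluated at $t_j$. Let
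$$W(\Theta)=\Theta\sum_{i:\,|S_i|>\Theta/2}|S_i|.$$
For any $\beta>0$, summing a geometric series for each block gives $\sum_{l=1}^JW(2^l\beta)\le4|S|^2$. By (12) and the choice of $J$, some $\Theta\in[2\beta,K\beta]$ has $W(\Theta)\le Q_j/64$. Taking $\beta=\ell_j/K$ and $\beta=3b_j$, we obtain two such values
$$\Theta_0\in[\ell_j/K,\ \ell_j],\qquad\Theta_1\in[6b_j,\ 3Kb_j].$$
Define
$$v'=[S]_{\Theta_0},\qquad v''=[Z]_{\Theta_1},\qquad v^{(j)}=v'-v''.$$

If $v''_i\ne0$, then (15) gives $|S_i|>\Theta_1-3b_j\ge\Theta_1/2$ and $|v''_i|\le|S_i|$. Hence
$$\Theta_0|v'|_1\le W(\Theta_0)\le Q_j/64,\qquad\Theta_1|v''|_1\le W(\Theta_1)\le Q_j/64.$$
It follows that $|v^{(j)}|_1\le Q_j/(32\Theta_0)\le KQ_j/(32\ell_j)$, which is the third claim in (16). The second claim follows from
$$|v^{(j)}|_\infty\le\Theta_0+3b_j+\Theta_1\le2\Theta_1.$$

For the first claim, note that $|S-v'|_\infty\le\Theta_0$ and $|S-v'|\le|S|$. By (8), (10) and (15),
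$$\begin{aligned}\langle v',Bv'\rangle&=Q_j-\langle S-v',\theta\rangle-\langle v',B(S-v')\rangle\\&\ge Q_j-\Theta_0N-|S|\sqrt N-2\Theta_0|v'|_1\ \ge\ \tfrac{23}{32}Q_j.\end{aligned}$$
Using (8) and condition (7) at $\Theta_1$, we get
$$\begin{aligned}\langle v^{(j)},Bv^{(j)}\rangle&=\langle v',Bv'\rangle-2\langle v'',Bv^{(j)}\rangle-\langle v'',Bv''\rangle\\&\ge\tfrac{23}{32}Q_j-10\,\Theta_1|v''|_1\ \ge\ \tfrac12Q_j.\end{aligned}$$
This proves (16).

*Step 6: Counting dimensions.* For $i<j$ we have $t_i\ge T-2b_i\ge T-b_j$, and so $Q_i\ge Q_j^+$. By (8) and (16),
$$|\langle v^{(j)},Bv^{(i)}\rangle|\le2|v^{(j)}|_1|v^{(i)}|_\infty\le72qK^2M^{i-j}\sqrt{Q_iQ_j}.$$
Consider the symmetric matrix with entries $\langle v^{(i)},Bv^{(j)}\rangle/\sqrt{Q_iQ_j}$, $0\le i,j\le k$. Its diagonal entries are at least $1/2$. In each row, the absolute values of the other entries sum to at most $144qK^2/(M-1)<1/2$. The matrix is therefore positive definite.

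Hence $B$ is positive definite on a subspace of dimension $k+1$. But $B$ has only $k$ positive eigenvalues, a contradiction. □

**Proof of Proposition 5.3.** We bias the ant's choices so that the process follows $\bar x$, and then bound the relative entropy of the bias. By taking $C_2$ large, we may assume that $m^4\sigma$ is smaller than any given constant depending on $q$. Recall that $h=\sigma^6=\rho\sigma^2$ and $\rho^2=h\sigma^2$.

*Step 1: One iteration.* Put $\pi=\tau/c$ and $\zeta_i=\sum_a\pi_{ia}$, and mark updated values by $+$. Rules (1) and (2) give
$$\pi_{ia}^+=(1-\rho)\pi_{ia}+\rho\,I(X_i=a)\,\beta_i,\qquad\beta_i=1+\sigma^2\big[f(X)-(1-\rho)\gamma(\pi_{i,X_i}-1/q)\big].$$
Thus $\zeta_i^+=(1-\rho)\zeta_i+\rho\beta_i$. Initially $\zeta_i=1$, and $\zeta_i\le3/2$ implies $|\beta_i-1|\le2m\sigma^2$. By induction, $|\zeta_i-1|\le2m\sigma^2$ at all times.

Normalizing, we obtain
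$$x_i^+-x_i=\kappa_i(e_{X_i}-p_i),\qquad\kappa_i=\frac{\rho\beta_i}{(1-\rho)\zeta_i+\rho\beta_i}.$$
Let $\kappa_i^0$ be the value of this fraction for $\beta_i=1$. It is determined before the walk and lies in $[\rho/2,2\rho]$. Subtraction gives $\kappa_i-\kappa_i^0=\rho(\beta_i-1)(1+O(m\sigma^2))$. Since $\pi_{ia}-1/q=x_{ia}+O(m\sigma^2)$, it follows that
$$\kappa_i=\kappa_i^0+h\,(f(X)-\gamma x_{i,X_i})+O(hm^2\sigma^2). \tag{17}$$

Under the unbiased probabilities, $E(f(X)\mid X_i=a)$ equals $(Ax)_{ia}$ plus a term independent of $a$. Therefore
$$E\big[(f(X)-\gamma x_{i,X_i})(e_{X_i}-p_i)\big]=V_i(x). \tag{18}$$

*Step 2: The biased process.* Let $\bar x_n=\bar x(nh)$, $\delta_n=x_n-\bar x_n$ and $n_1=T_1/h$. Note that $|\delta_0|\le\sigma$. Let $\nu$ be the minimum of $n_1$ and the first $n$ with $|\delta_n|>\eta$. Define
$$u_n=-\frac2q\,BP\delta_n\quad(n<\nu),\qquad u_n=0\quad(n\ge\nu).$$
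Under a new law $\widetilde{\Pr}$, the walk made in state $x_n$ has independent components with distributions $p_i+v_i$, where $v_i=h(u_n)_i/\kappa_i^0$. The update rules are unchanged.

For $n<\nu$ we have $|x_n|\le2\eta\le1/(2q)$, so all $p_{ia}\ge1/(2q)$. Also
$$|v|\le2\sigma^2|u_n|\le2\sigma^2|P\delta_n|\le2\sigma^2. \tag{19}$$
Hence the $p_i+v_i$ are probability vectors.

Write $\tilde E_n$ for the conditional expectation under the new law, given the first $n$ iterations. The bias changes the distribution of one walk by $O(m\sigma^2)$ in total variation. It therefore changes the left side of (18) by $O(m^2\sigma^2)$. Since $m^{5/2}\sigma^2\le\sigma$, (17) gives
$$\tilde E_n(x_{n+1}-x_n)=h\,(u_n+V(x_n)+O(\sigma)),$$
where the error is measured in the Euclidean norm of $H$.

By (17), the increment $x_{n+1}-x_n$ differs by $O(hm^{3/2})$ from the vector with blocks $\kappa_i^0(e_{X_i}-p_i-v_i)$. These blocks are independent and centered, so this vector has covariance at most $4\rho^2\,\mathrm{Id}$.

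We have $\|\mathrm{Cov}(p_i)-\mathrm{Cov}(p_i')\|\le3|p_i-p_i'|$, and $\mathrm{Cov}(\bar p)$ acts as $1/q$ on vectors with sum zero. With (8), this shows that $V$ is $C$-Lipschitz on the state space, and that
$$|V(x)-V(x')-B(x-x')/q|\le C\eta\,|x-x'|\qquad\text{if }|x|,|x'|\le2\eta. \tag{20}$$
Since $|V|\le2\sqrt m$, we also have $\bar x_{n+1}-\bar x_n=hV(\bar x_n)+O(h^2\sqrt m)$.

Altogether, using $k+1\le1/g$, the increment $d_n=\delta_{n+1}-\delta_n$ satisfies
$$\begin{gathered}\tilde E_nd_n=h\,(V(x_n)-V(\bar x_n)+u_n+O(\sigma)),\\ \tilde E_n|d_n|^2\le Cmh\sigma^2,\qquad\tilde E_n|Pd_n|^2\le Ch\sigma^2/g.\end{gathered} \tag{21}$$

*Step 3: The biased process follows $\bar x$.* The operator $|B|=2BP-B$ commutes with $P$, and its eigenvalues are at least $g$. For $n<\nu$, (20) and (21) give
$$\tilde E_nd_n=h\,\big(-|B|\delta_n/q+O(\eta|\delta_n|+\sigma)\big).$$
The constants so far do not depend on $c_0$. Expand the squares and apply the inequality of arithmetic and geometric means to the error terms. For a sufficiently small $c_0$, which we now fix, and for $n<\nu$, this gives
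$$\tilde E_n|\delta_{n+1}|^2-|\delta_n|^2\le h\Big(-\frac gq|\delta_n|^2+\frac{Cm\sigma^2}g\Big), \tag{22}$$
$$\tilde E_n|P\delta_{n+1}|^2-|P\delta_n|^2\le h\Big(-\frac gq|P\delta_n|^2+\frac{C(\eta^2|\delta_n|^2+\sigma^2)}g\Big). \tag{23}$$

Summing (22) up to the bounded stopping time $\nu$ yields
$$\tilde E|\delta_\nu|^2+\frac gq\,\tilde E\sum_{n<\nu}h|\delta_n|^2\le\frac{Cm\sigma^2T}g. \tag{24}$$
Summing (23), and using (24) and $\eta^2m\le g^2$, yields
$$\tilde E\sum_{n<\nu}h|P\delta_n|^2\le\frac{C\sigma^2T}{g^2}. \tag{25}$$

By (24) and Markov's inequality, $\widetilde{\Pr}\{\nu<n_1\}\le Cm\sigma^2T/(g\eta^2)$. For $n\ge n_1$, (21) and the Lipschitz bound on $V$ give
$$\tilde E_n|\delta_{n+1}|^2\le(1+Ch)|\delta_n|^2+Cmh\sigma^2.$$
Iterating this and using (24), we obtain
$$\tilde E\big[|\delta_{n_{max}}|^2I(\nu=n_1)\big]\le Ce^{CT_2}m\sigma^2T/g.$$
Let $\mathcal G$ be the event $|\delta_{n_{max}}|\le\eta$. Inserting the values of $\eta$ and $T$, we find
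$$1-\widetilde{\Pr}(\mathcal G)\le Ce^{CT_2}\,\frac{m^2}{g^4}\,\sigma^2\log\frac1\sigma\le\frac12,$$
provided that $C_2$ is large.

*Step 4: Removing the bias.* Let $\mathcal K$ be the relative entropy of $\widetilde{\Pr}$ with respect to $\Pr$ on the sequence of the $n_{max}$ walks. The conditional relative entropy of a single walk is zero for $n\ge\nu$. For $n<\nu$, it is at most $\sum_{i,a}v_{ia}^2/p_{ia}\le2q|v|^2$. By the chain rule, (19) and (25),
$$\mathcal K\le8q\sigma^4\,\tilde E\sum_{n<\nu}|P\delta_n|^2=\frac{8q}{\sigma^2}\,\tilde E\sum_{n<\nu}h|P\delta_n|^2\le\frac{C}{g^3}\log\frac1\sigma.$$
The data processing inequality, applied to the indicator of $\mathcal G$, gives
$$\mathcal K\ge\widetilde{\Pr}(\mathcal G)\log\frac1{\Pr(\mathcal G)}-\log2.$$
Hence $\Pr(\mathcal G)\ge\frac14e^{-2\mathcal K}\ge\sigma^{C_2/g^3}$ for large $C_2$. □

**Proof of Theorem 4.1.** In both cases, the $\epsilon$-threshold rank is at most $r$. So with probability at least $1/(r+1)$, an epoch uses a value $\gamma$ as in subsection 5.1. Fix such a value.

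Take $T_2$ from Proposition 5.2, according to case (a) or (b). If the constant in the theorem is large enough, the assumption on $\sigma$ implies
$$\log(1/\sigma)\ge(C_2+1)T_2+4\log(m/g).$$
Thus the condition on $\sigma$ in Proposition 5.3 holds. Moreover, $T\ge R$ and
$$T_1=T-T_2\ge(8q/g)\log(1/\sigma).$$

Let $\bar x$ come from an aimed solution, which exists by Lemma 5.1. By Proposition 5.2, $|\bar x(0)|\le\sigma$ and $|\bar x(t)|\le\eta$ for $t\le T_1$. By Proposition 5.3, the final state $x$ of the epoch satisfies $|x-\bar x(T)|\le\eta$ with probability at least $\sigma^{C_2/g^3}$. On this event,
$$|F(x)-F(\bar x(T))|\le\eta\sqrt m\le\epsilon m/2,$$
so the epoch is successful by Proposition 5.1.

Since $1/g\le4r/\epsilon$, the success probability is at least
$$\sigma^{C_2/g^3}/(r+1)\ge\sigma^{C(r/\epsilon)^3}.$$
The epochs are independent, and each uses $T\sigma^{-6}+1$ evaluations. The expected runtime is therefore $\sigma^{-O((r/\epsilon)^3)}$. Inserting the smallest admissible $1/\sigma$, and $r=O(D^2/\epsilon^2)$ in case (b), gives the stated bounds. □

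**Proof of Corollary 4.1.** For Max-$q$-Cut, the eigenvalues of $A$ are those of the adjacency matrix multiplied by $-1/\Delta$, each repeated $q-1$ times. Also $f_{min}=0$ and $f_{max}\ge\bar f\ge md/(4\Delta)$. An error of $2\epsilon m$ is thus a relative error of at most $8\epsilon\Delta/d$. Part (i) follows from Theorem 4.1(a) with rank bound $(q-1)r$.

For (ii), take $\Delta=m$. Then $f$ is $1$-dense, and we apply Theorem 4.1(b) with accuracy $\alpha\epsilon/8$.

For (iii), use Theorem 4.1(a) and $f_{max}\ge\bar f=md/(2q\Delta)$. □

**Proof of Corollary 4.2.** We have
$$\tilde f(y,z)=\bar f+\frac1m\sum_{i,j}\lambda_iy_iz_j+\frac12\sum_{i,j}\lambda_{ij}y_iy_j.$$
For $q=2$, the blocks of $H$ are one-dimensional, and $\langle s_i,s_j\rangle=y_iy_j/2$. Thus $\tilde f$ has the form (3) on $2m$ variables, with
$$A=\begin{pmatrix}(2\lambda_{ij})&0\\0&0\end{pmatrix}+\frac2m\begin{pmatrix}0&\lambda\mathbf 1^\top\\\mathbf 1\lambda^\top&0\end{pmatrix},\qquad\lambda=(\lambda_1,\ldots,\lambda_m)^\top.$$
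The absolute row sums of $A$ are at most $1$. The second summand has at most one positive eigenvalue, so the $\epsilon$-threshold rank is at most $r+1$ by Weyl's inequality. If $|\lambda_{ij}|\le D/m$, then $\tilde f$ is $4D$-dense.

Finally, $\tilde f(y,z)\le\max\{f(y),f(-y)\}$, and $\tilde f$ has the same maximum as $f$. The claim follows from Theorem 4.1. □
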